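\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{fullpage}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\bb}{\mathcal{B}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\D}{{\rm d}}
\newcommand{\e}{{\rm e}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

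\begin{document}

\title{\bf Rank in neural reproducing kernel Banach spaces \\ and entropy theorems for deep networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural reproducing kernel Banach spaces describe deep networks as compositions of infinitely wide layers that communicate through Hilbert spaces. Earlier compositional models take these spaces finite dimensional, which bounds the rank of the weight matrices. We ask whether lifting this bound produces any new functions, and how many. For ReLU networks with $d\ge3$ inputs and any fixed number $L\ge2$ of hidden layers, we prove that the unit ball of rank $r$ has metric entropy
\[
\min\big\{(r/\eps^2)^{\frac d{d+3}},\ \eps^{-\frac{2d}{d+3-\gamma}}\big\},\qquad \gamma=\tfrac{2d-2}{2d+1},
\]
up to logarithms and uniformly in $1\le r\le\infty$. Thus infinite rank has an exponent of its own, reached with two hidden layers, and no amount of depth makes up for a finite rank. We derive the minimax regression rate for every rank. We also show, for all $d\ge2$, that a neural reproducing kernel Banach space of depth two can contain functions that are not finite-rank networks of any depth or norm.
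\end{abstract}

\maketitle

\section{Introduction}

A shallow network of unbounded width is an integral of neurons against a measure, and the total variation of the measure turns such networks into a Banach space \cite{bach,bdrv23}. For the ReLU on a bounded domain of $\R^d$, the size of this space is well understood. Its unit ball has metric entropy of order $\eps^{-2d/(d+3)}$ \cite{sx}, and it is learned from $N$ noisy samples at the rate $N^{-(d+3)/(2d+3)}$, up to logarithms \cite{pn23}.

One way to reach deep networks is to compose vector-valued shallow ones. Parhi and Nowak \cite{pn22} compose maps between Euclidean spaces. The dimension of an intermediate space then bounds the rank of the matrix joining two consecutive layers of neurons. Bartolucci, De Vito, Rosasco and Vigogna \cite{bdrv} regard this bound as a technical artifact and remove it: in their neural reproducing kernel Banach spaces (RKBS), the intermediate spaces are Hilbert spaces of possibly infinite dimension. It seems not to have been asked what is gained. \emph{Does a neural RKBS contain any function that the finite-rank models miss? How does its size depend on the rank, and can depth replace rank?} Representer theorems cannot tell, because on $N$ data points every intermediate space can be projected onto a subspace of dimension $N$. Nor is there an evident dimensional obstruction, since each hidden representation is a Lipschitz image of the $d$-dimensional domain.

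The available estimates do not separate the two models. Both contain the shallow space. Both are contained in the path-norm spaces of \cite{ew,hsb,nn}, whose entropy is known to have exponent at most $2$ \cite{bk,nn}. Generalization bounds of the corresponding order $N^{-1/2}$ for compositions are given in \cite{jcw}, and minimax bounds for networks of fixed width on the circle in \cite{gc}. For the path norm, Maiale \cite{maiale} recently proved that a second hidden layer does raise the entropy exponent, to at least $2d/(d+3-\gamma/2)$, where
\[
\gamma=\frac{2d-2}{2d+1}.
\]
He obtains this by approximating a whole H\"older ball. The path norm, however, lets each neuron choose its input independently of the others. In a neural RKBS, all the neurons of a layer must read one and the same vector-valued function of bounded norm.

In this paper, we answer the above questions. Our main result (Theorem~\ref{thm:main}) gives matching upper and lower bounds on the entropy of the unit ball for every rank, every depth $L\ge2$ and every $d\ge3$. At accuracy $\eps$, rank $r$ is worth a factor $\sqrt r$ in the norm, until $r$ reaches $\eps^{-2\gamma/(d+3-\gamma)}$. Further rank, or further depth, changes only logarithms and constants. The infinite-rank exponent is $2d/(d+3-\gamma)$, which also improves the entropy bound of \cite{maiale} for the larger path-norm class. As consequences, we obtain the minimax rates (Corollary~\ref{cor:minimax}) and a strict separation between finite and infinite rank (Theorem~\ref{thm:sep}). For $d=2$ we prove the lower bound and the separation, but our upper bound is sharp only for bounded rank.

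Section~\ref{sec:prelim} sets up the function classes. Section~\ref{sec:neurons} bounds the number of distinguishable neurons that can read a given hidden layer, which is the main new estimate. Section~\ref{sec:ridges} constructs a hidden layer that attains this bound. Section~\ref{sec:main} proves the entropy theorem, and Section~\ref{sec:sep} the separation. Appendix~\ref{app} contains a sampling lemma and the classical results that we quote. Recurring symbols are listed in Table~\ref{tab}.

\begin{table}[h]
\caption{Notation}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\textsf{symbol}&\textsf{meaning}&\textsf{symbol}&\textsf{meaning}\\ \hline
$Q$&$[-1,1]^d$ with uniform probability&$\si(t)$&$\max\{t,0\}$\\
$\|\cdot\|_p$&norm of $L^p(Q)$&$|\cdot|$&Euclidean or Hilbert norm\\
$\bb_{L,r}$&unit ball of depth $L$ and rank $r$&$H(\ff,\eps)$&metric entropy\\
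$\gamma$&$(2d-2)/(2d+1)$&$E_r(\eps)$&the function in \eqref{eq:E}\\ \hline
\end{tabular}
\end{table}

\section{Preliminary Discussion}\label{sec:prelim}

Throughout, $d\ge2$. The letter $C$ denotes constants that may change from line to line. Unless stated otherwise they depend only on $d$ and on the depth, and in particular not on ranks or output dimensions.

\subsection*{Layers and rank}
For a separable Hilbert space $\xx$, let $\Theta(\xx)$ be the set of pairs $(v,c)\in\xx\times\R$ with $|v|\le1$ and $|c|\le1$. In the weak topology it is compact and metrizable. A measure $\mu$ on $\Theta(\xx)$, of bounded variation and with values in a separable Hilbert space $\yy$, defines the \emph{layer}
\[
F_\mu:\xx\to\yy,\qquad F_\mu(z)=\int\si(\langle v,z\rangle+c)\,\D\mu(v,c).
\]
We call it a \emph{unit layer} if $\|\mu\|_{\TV}\le1$.

\begin{dfn}[Unit ball of depth $L$ and rank $r$]
Let $L,n\ge1$ be integers and $r\in\{1,2,\dots,\infty\}$. We denote by $\bb^n_{L,r}$ the set of compositions $F_L\circ\dots\circ F_1$ of unit layers $F_\ell:\xx_\ell\to\xx_{\ell+1}$, where
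\[
\xx_1=\R^d,\qquad \dim\xx_\ell\le r\quad(2\le\ell\le L),\qquad\xx_{L+1}=\R^n .
\]
We set $\bb_{L,r}=\bb_{L,r}^1$ and $\hh_{L,r}=\bigcup_{R\in\N}R\,\bb_{L,r}$. Networks are defined on $\R^d$, but equalities and distances refer to their restrictions to $Q$.
\end{dfn}

These networks are $1$-Lipschitz, and bounded by $\sqrt d+L$ on $Q$. Applying a linear contraction to the output of a unit layer gives a unit layer. Since $t=\si(t)-\si(-t)$,
\begin{equation}\label{eq:nested}
\tfrac12\bb_{L,r}\subset\bb_{L+1,r}.
\end{equation}
A network is \emph{finite} if its measures have finite support, in which case its intermediate spaces can be taken finite dimensional. Finite networks are uniformly dense in $\bb^n_{L,r}$. Indeed, a unit layer is the expectation of $u\,\si(\langle v,\cdot\rangle+c)$ for a random $(u,v,c)$ with $|u|\le1$. The empirical means converge almost surely on a countable dense set and, being $1$-Lipschitz, uniformly on compact sets.

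\begin{rmk}[Neural RKBS]\label{rmk:rkbs}
Consider a neural RKBS of depth $L$ \cite[Definition 4.3]{bdrv}, with ReLU activation, affine input layer and scalar output, satisfying \cite[Assumption 1]{bdrv}. By the reproducing property and the homogeneity of $\si$, its basis functions are $\pm\si(\langle v_\theta,z\rangle+c_\theta)$. The assumption bounds $|v_\theta|$, and it bounds $c_\theta$ from above. Neurons with very negative $c_\theta$ vanish on the bounded set of inputs they receive. We may therefore absorb the input layer into the next one and rescale, to find that each sublevel set $\{\Phi\le R\}$ of the complexity measure of \cite{bdrv} lies in a multiple of $\bb_{L,r}$, with $r=\max_{2\le\ell\le L}\dim\xx_\ell$.

Conversely, $\bb_{L,r}\subset\{\Phi\le L+d\}$ in the neural RKBS with parameter spaces $\Theta(\xx_\ell)$ and kernels $\langle v,v'\rangle$. For $r=\infty$ these kernels are only separately continuous. Theorem~\ref{thm:sep} shows that a continuous kernel achieves the same entropy.
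\end{rmk}

\begin{rmk}[Finite-rank models]
The layers of \cite{pn22} also carry affine skip connections. In finite dimension an affine map is a finite sum of neurons. Hence every scalar function in the deep spaces of \cite{pn22} belongs, on $Q$, to some $\hh_{L,r}$ with $r<\infty$.
\end{rmk}

\subsection*{Metric entropy}
Let $H(\ff,\eps)$ be the logarithm of the least number of cells of diameter at most $\eps$ into which $\ff$ can be partitioned \cite{kt}. It does not change when $\ff$ is replaced by a dense subset. For functions on $Q$, scalar or vector valued, we use the $L^2$ distance. We write $A\lesssim B$ for $A\le CB\log^C(3+1/\eps)$, and we set
\begin{equation}\label{eq:E}
E_r(\eps)=\min\big\{(r/\eps^2)^{\frac d{d+3}},\ \eps^{-\frac{2d}{d+3-\gamma}}\big\}.
\end{equation}
We will use two elementary properties of this function:
\begin{gather}
E_r(\eps)=\om^d\iff\eps^2=\om^{-d-3}\min\{r,\om^\gamma\},\label{eq:inverse}\\
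t^{\frac{2d}{d+3}}E_r(t\eps)\le E_r(\eps)\le t^2E_r(t\eps),\qquad t\ge1.\label{eq:scale}
\end{gather}

\subsection*{Origin of the exponent}
The following picture is only a guide to the proofs. At frequency $\om$, a neuron is visible near its kink, where it has $L^2$ size $\om^{-3/2}$. To change it appreciably, one must move the kink by $1/\om$. A hidden layer of unit norm can supply all $J^{d-1}$ modes of frequency at most $J$ along a hypersurface, each with amplitude $J^{-d-1/2}$. These modes are useful as long as $J^{d+1/2}\le\om$, that is, $J^{d-1}\le\om^\gamma$. A neuron thus has $\min\{r,\om^\gamma\}$ effective degrees of freedom, which is the factor in \eqref{eq:inverse}.

\section{Convex Expansions and Neurons over a Hidden Layer}\label{sec:neurons}

The kinks of a deep neuron can be curved and can have many sheets. We control them through convexity, using a strengthened form of the delta-convex maps of \cite{vz}. A related bound on the variation of deep networks along lines appears in \cite{nn}.

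\begin{dfn}[Convex expansion]
A map $h:\R^d\to\R^n$ has a \emph{convex expansion} with constant $\Lambda\ge1$ if $|h(0)|\le\Lambda$ and $h$ is a finite sum
\[
h=\sum_ma_m\psi_mu_m,\qquad a_m>0,\quad\sum_ma_m=1,\quad u_m\in\R^n,\quad|u_m|\le1,
\]
with $\psi_m:\R^d\to\R$ convex and $\Lambda$-Lipschitz. We then put $\Psi=\sum_ma_m\psi_m$. A \emph{neuron over $h$} is a function $\si(g)$, where $g=\langle v,h\rangle+c$ and $(v,c)\in\Theta(\R^n)$. To it we associate $G=\si(g)+\Psi$.
\end{dfn}

\begin{lem}\label{lem:expansion}
The function $G$ is convex and $2\Lambda$-Lipschitz. Every finite network in $\bb^n_{\ell,\infty}$ has a convex expansion with constant $4^\ell d$.
\end{lem}
\begin{proof}
We have $G=\max\{\Psi,\Psi+g\}$ and $\Psi+g=c+\sum_ma_m(1+\langle v,u_m\rangle)\psi_m$, which proves the first claim. A finite unit layer applied to $h$ gives
\[
\sum_ka'_k\si(g_k)u'_k=\sum_k\tfrac{a_k'}2(2G_k)u'_k+\sum_k\tfrac{a'_k}2(2\Psi)(-u'_k),
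\]
with $\sum_ka_k'=1$ and $|u'_k|\le1$. This is an expansion with constant $4\Lambda$. The identity $x=\sum_id^{-1}(dx_i)e_i$ has an expansion with constant $d$, and we conclude by induction.
\end{proof}

In the rest of this section $h$ is fixed, and constants depend only on $d$ and $\Lambda$.

\subsection*{High frequencies of one neuron}
Fix an integer $\om\ge2$, and divide $Q$ into $\om^d$ cubes $q$ of side $2/\om$ and center $y_q$. Let $\Pi$ be the orthogonal projection of $L^2(Q)$ onto the functions that are affine on each cube, and let $T=\operatorname{Id}-\Pi$. Then $T$ is a contraction of $L^2$, and $\sup_q|Tf|\le C\sup_q|f|$ on each cube $q$. With $s=d/\om$, put
\[
\Delta_q\psi=\sum_{i=1}^d\big[\psi(y_q+se_i)-2\psi(y_q)+\psi(y_q-se_i)\big].
\]

\begin{lem}\label{lem:one}
Every neuron over $h$ satisfies $|T\si(g)|\le C\Delta_q(G+\Psi)$ on each cube $q$. Moreover,
\[
\|T\si(g)\|_1\le C\om^{-2},\qquad\|T\si(g)\|_2\le b_\om:=C\om^{-3/2}.
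\]
\end{lem}
\begin{proof}
Let $\psi$ be $G$ or $\Psi$. Subtracting a supporting affine function at $y_q$ leaves a nonnegative convex function that vanishes at $y_q$. Since $q$ lies in the convex hull of the points $y_q\pm se_i$, this function is at most $\Delta_q\psi$ on $q$. Hence $|T\psi|\le C\Delta_q\psi$ on $q$, and the first claim follows from $\si(g)=G-\Psi$.

On a line parallel to $e_i$, the second derivative of $\psi$ is a positive measure of mass at most $4\Lambda$. The $i$-th term of $\Delta_q\psi$ is at most $s$ times the mass of the segment $[y_q-se_i,y_q+se_i]$. Along a row of cubes, these segments overlap at most $d+1$ times. Therefore $\sum_q\Delta_q\psi\le C\om^{d-2}$, which gives the $L^1$ bound. Also $\Delta_q\psi\le C/\om$, and the $L^2$ bound follows from $\|f\|_2^2\le\|f\|_1\|f\|_\infty$.
\end{proof}

\subsection*{Entropy of the neurons}
Let $\dd_h$ be the set of all $T\si(g)$, as $\si(g)$ ranges over the neurons over $h$. Whatever the dimension $n$, this set has at most about $\om^\gamma$ effective degrees of freedom.

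\begin{prop}\label{prop:key}
For every $t>0$,
\[
H(\dd_h,t)\le C\,\frac{\min\{n,\om^\gamma\}}{\om^3t^2}\,\log^2(\om+1/t).
\]
\end{prop}

The proof covers the kink by caps of a convex function, as in the approximation of convex bodies \cite{dudley}. The caps are counted by the volume of sets of subgradients, in the spirit of the estimates for singular sets in \cite{aac}.

\begin{proof}
We may assume $t\le2b_\om$, since otherwise the entropy is zero. Put $\lambda=\log(\om+1/t)$. The map $(v,c)\mapsto T\si(g)$ is $C$-Lipschitz, so $H(\dd_h,t)\le Cn\lambda$. As $\om^3t^2\le C$, this proves the bound with $n$. For the other one, set
\[
\delta=t^2\om^2,\qquad\eta=\om^{-\frac2{2d+1}},\qquad k=\lceil\om^{\gamma-1}/\delta\rceil\le C\om^{\gamma-3}t^{-2}.
\]
Since $d\ge2$, $\eta^{d-1}=\om^{-\gamma}$ and $\eta^{3/2}=\om^{\gamma-1}$, we have
\begin{equation}\label{eq:three}
\om^{-1}\le\eta^2,\qquad\delta\om\eta^{d-1}\ge1/k,\qquad\eta^{3/2}\le k\delta .
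\end{equation}
It suffices to prove $H(\dd_h,Ct)\le Ck\lambda^2$, and then to rescale $t$. Call a cube \emph{heavy} for a neuron if $\Delta_q(G+\Psi)\ge\delta$.

\smallskip
{\it Caps.} Let $\Gamma$ be the sum of $|x|^2/2$ and a convex $3\Lambda$-Lipschitz function. For $p\in\R^d$, put
\[
\gap_\Gamma(x,p)=\Gamma(x)-p\cdot x-\min_{y\in\R^d}\big(\Gamma(y)-p\cdot y\big).
\]
The minimizer $x_p$ satisfies $p\in\partial\Gamma(x_p)$, so $|x_p-p|\le3\Lambda$. Hence the gap is Lipschitz in $(x,p)$ on bounded sets, uniformly in $\Gamma$. It is convex in $p$. By strong convexity,
\begin{equation}\label{eq:strong}
\gap_\Gamma(x,p)\le\tfrac12|p-p_0|^2\qquad\text{for }p_0\in\partial\Gamma(x).
\end{equation}
Let $B\subset\R^d$ be the centered ball of radius $3\Lambda+2d+1$, and let $P$ be an $\eta^2$-net of $2B$ with at most $(C\om)^d$ points. With $\Gamma_0=\Psi+|x|^2/2$ and a constant $C_1$ chosen in the next step, define the \emph{caps}
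\[
Z_p=\{x\in Q:\gap_{\Gamma_0}(x,p)\le C_1\eta^2\},\qquad p\in P.
\]
They depend on $h$, but not on the neuron.

\smallskip
{\it The heavy cubes of a neuron are covered by $Ck\lambda$ caps.} Let $\Gamma=\Gamma_0+G$, and let $q$ be heavy. For some $i$, the $i$-th term of $\Delta_q\Gamma$ is at least $\delta/d$. Take $p_0\in\partial\Gamma(y_q)$ and $p_\pm\in\partial\Gamma(y_q\pm se_i)$. That term is at most $s(p_+-p_-)\cdot e_i$, so one of $p_\pm$ is at distance at least $\delta\om/(2d^2)$ from $p_0$. Let $S_q\subset B$ be the convex hull of $p_+$, $p_-$ and the ball of radius $\eta$ about $p_0$. It contains a cone of that height over a $(d-1)$-dimensional disc of radius $\eta$. By \eqref{eq:three}, its volume is at least $1/(Ck)$. By \eqref{eq:strong}, the Lipschitz property in $x$, convexity in $p$ and $\om^{-1}\le\eta^2$,
\[
\gap_\Gamma(x,p)\le C\eta^2\qquad\text{for all }x\in q,\ p\in S_q.
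\]
There are at most $\om^d$ heavy cubes. By a union bound, $Ck\lambda$ independent uniform points of $B$ meet every $S_q$ with positive probability. Fix such points, and let $p$ be one of them. At the minimizer $x_p$ for $\Gamma$, write $p=p'+p''$ with $p'\in\partial\Gamma_0(x_p)$ and $p''\in\partial G(x_p)$. Then $p'\in2B$ and
\[
\gap_\Gamma(x,p)=\gap_{\Gamma_0}(x,p')+\big[G(x)-G(x_p)-p''\cdot(x-x_p)\big]\ge\gap_{\Gamma_0}(x,p').
\]
Moving $p'$ to a nearest point of $P$ changes the last gap by at most $C\eta^2$ on $Q$. For $C_1$ large enough, the resulting cap contains every heavy cube $q$ with $p\in S_q$.

\smallskip
{\it The hidden layer on a cap.} Fix $p\in P$, and let now $x_p$ be the minimizer for $\Gamma_0$. Then $p-x_p=\sum_ma_mp_m$ for some $p_m\in\partial\psi_m(x_p)$. The functions
\[
D_m(x)=\psi_m(x)-\psi_m(x_p)-p_m\cdot(x-x_p)
\]
satisfy
\[
0\le D_m(x)\le2\Lambda|x-x_p|,\qquad\gap_{\Gamma_0}(x,p)=\tfrac12|x-x_p|^2+\sum_ma_mD_m(x).
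\]
On $Z_p$ we thus have $D_m\le C\eta$ and $\sum_ma_mD_m\le C\eta^2$, whence $\sum_ma_mD_m^2\le C\eta^3$. Write
\[
h=A_p+\xi_p,\qquad\xi_p=\sum_ma_mD_mu_m,
\]
where $A_p$ is affine, with $|A_p(0)|\le C$ and Lipschitz constant at most $\Lambda$. The matrix $U=\sum_ma_mu_mu_m^\top$ has trace at most $1$. By Cauchy--Schwarz,
\[
|\langle w,\xi_p(x)\rangle|\le C\eta^{3/2}\langle Uw,w\rangle^{1/2},\qquad x\in Z_p,\ w\in\R^n.
\]
Let $V$ be the span of the $\min\{k,n\}$ leading eigenvectors of $U$, so that $U\le1/k$ on $V^\perp$. For $x\in Z_p$ it follows that $|\xi_p(x)|\le C$. By \eqref{eq:three}, the component of $\xi_p(x)$ in $V^\perp$ has norm at most
\begin{equation}\label{eq:tail}
C\eta^{3/2}k^{-1/2}\le C\delta\sqrt k.
\end{equation}

\smallskip
{\it The partition.} First classify the pairs $(v,c)$ by a list of at most $Ck\lambda$ caps covering their heavy cubes. There are at most $\exp(Ck\lambda^2)$ lists. Fix one, and choose in each listed cap a $\delta$-net with at most $\exp(C\lambda)$ points. Split $v=v'+v''$ with $v'\in V$ and $v''\in V^\perp$, and subdivide the class according to
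\begin{enumerate}
\item the coefficients of $\langle v,A_p\rangle+c$, within $\delta$, for each listed $p$;
\item the vector $v'$, within $\delta$;
\item the numbers $\langle v'',\xi_p(x)\rangle$, within $\delta$, for each listed $p$ and each $x$ in the net of $Z_p$.
\end{enumerate}
The first two items require at most $\exp(Ck\lambda^2)$ cells. By \eqref{eq:tail} and Theorem~\ref{thm:sudakov}, the third requires at most $\exp(Ck\lambda)$.

Let $g$ and $\tilde g$ come from the same cell. Then $|g-\tilde g|\le C\delta$ on the nets. Both functions are $\Lambda$-Lipschitz, so the same bound holds on the listed caps. Hence $|T\si(g)-T\si(\tilde g)|\le C\delta$ on every cube that is heavy for either neuron. On the other cubes, each of the two terms is at most $C\delta$ by Lemma~\ref{lem:one}. Using the $L^1$ bound of that lemma,
\[
\|T\si(g)-T\si(\tilde g)\|_2^2\le C\delta\om^{-2}=Ct^2.\qedhere
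\]
\end{proof}

\section{Modulated Ridges over a Common Hidden Layer}\label{sec:ridges}

We now build large separated families of depth two. The building block is a thin ridge whose amplitude varies along the ridge, as in Maiale \cite{maiale}. Here all the amplitudes are read from a single vector-valued layer of prescribed rank, and they are drawn at random, so that their uniform and quadratic norms are comparable.

We say that $f$ has \emph{cost at most $R$ over $h$} if $f=F_\mu\circ h$ on $Q$ for some $\mu$ with $\|\mu\|_{\TV}\le R$. Costs are subadditive under sums, and under the absolutely convergent integrals used below. Complex spaces are regarded as real ones.

\begin{lem}\label{lem:profile}
Let $b\ge1$, and let $g=\langle v,h\rangle+c$ with $|v|\le b$, $|c|\le b$ and $|g|\le b$ on $Q$. If $\varphi$ is a $C^2$ function with values in a Euclidean space, then $\varphi(g)$ has cost at most $Cb\|\varphi\|_{W^{2,1}(-b,b)}$ over $h$.
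\end{lem}
\begin{proof}
By Taylor's formula,
\[
\varphi(g)=\varphi(-b)\si(1)+\varphi'(-b)\si(g+b)+\int_{-b}^b\varphi''(t)\si(g-t)\,\D t.
\]
Each $\si(g-t)$ is $2b$ times a neuron over $h$, and $|\varphi(-b)|+|\varphi'(-b)|\le C\|\varphi\|_{W^{2,1}(-b,b)}$.
\end{proof}

\subsection*{The hidden layer}
Write $x=(x',x_d)$ and $\e(t)=e^{2\pi it}$. For an integer $J\ge1$, let
\[
I_J=\{0,\dots,J-1\}^{d-1},\qquad\Xi_J(x')=(\e(j\cdot x'))_{j\in I_J}.
\]
The next proof is a vector-valued version of the Sobolev embedding in \cite{msx}.

\begin{lem}\label{lem:hidden}
There is a constant $C_0$ such that, for every $J$, some unit layer $h_J:\R^d\to\R^{d+2J^{d-1}}$ satisfies
\[
h_J(x)=C_0^{-1}\big(x,\ J^{-d-1/2}\,\Xi_J(x')\big),\qquad x\in Q.
\]
\end{lem}
\begin{proof}
Fix $\chi_0\in C_c^\infty(\R^{d-1})$ equal to $1$ on $[-1,1]^{d-1}$, and let $Y=\chi_0\Xi_J$. Fourier inversion in polar coordinates gives
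\[
Y(x')=\int_{S^{d-2}}Y_w(w\cdot x')\,\D w,\qquad Y_w(t)=\int_0^\infty\widehat Y(\rho w)\,\e(\rho t)\rho^{d-2}\,\D\rho,
\]
with the counting measure on $S^0$ if $d=2$. By Plancherel's theorem,
\[
\int_{S^{d-2}}\|Y_w\|^2_{W^{2,2}(\R)}\,\D w\le C\sum_{j\in I_J}\int|\widehat{\chi_0}(\xi-j)|^2(1+|\xi|)^{d+2}\,\D\xi\le CJ^{2d+1}.
\]
By Lemma~\ref{lem:profile} with $b=\sqrt d$ and Cauchy--Schwarz, $\Xi_J$ has cost at most $CJ^{d+1/2}$ over the identity. The identity has cost at most $2d$ over itself.
\end{proof}

\subsection*{The output layer}
Fix an integer $M\ge2$ with $J^{d-1}\le M^\gamma$, that is, $J^{d+1/2}\le M$. Let
\[
\varphi(t)=\frac1M\sum_{m=M+1}^{2M}\e(mt).
\]

\begin{lem}\label{lem:ridge}
Let $A(x')=\sum_{j\in I_J}\alpha_j\e(j\cdot x')$, with $\sum_j|\alpha_j|^2\le1$ and $\|A\|_\infty\le1$. For $w\in[0,1]^{d-1}$ and $t_0\in[0,1]$, the function $\varphi(x_d+w\cdot x'-t_0)A(x')$ has cost at most $CM\log M$ over $h_J$.
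\end{lem}
\begin{proof}
Take $\chi\in C_c^\infty(\R)$ with $\chi(a)=a$ on $[-1,1]$, and set
\[
\varphi_\lambda(t)=\frac1M\sum_{m=M+1}^{2M}\frac mM\,\widehat\chi\Big(\frac{m\lambda}M\Big)\e(mt),\qquad\lambda\in\R.
\]
Fourier inversion in each term gives
\begin{equation}\label{eq:product}
\varphi(t)\,a=\int_\R\varphi_\lambda\Big(t+\frac{\lambda a}M\Big)\D\lambda,\qquad a\in[-1,1].
\end{equation}
For $\nu=0,1,2$, the function $y\mapsto y^{\nu+1}\widehat\chi(\lambda y)$ has $C^1[1,2]$ norm at most $C(1+|\lambda|)^{-4}$. Summation by parts then yields
\[
|\varphi_\lambda^{(\nu)}(t)|\le C(1+|\lambda|)^{-4}M^{\nu-1}\min\{M,\operatorname{dist}(t,\mathbb Z)^{-1}\}.
\]
Thus $\|\varphi_\lambda\|_{W^{2,1}(-b,b)}\le Cb(1+|\lambda|)^{-4}M\log M$ for $b\ge1$.

Let $a$ be $\re A$ or $\im A$. Since $J^{d+1/2}\le M$, the function $x_d+w\cdot x'-t_0+\lambda a(x')/M$ satisfies the hypotheses of Lemma~\ref{lem:profile} over $h_J$, with $b=C(1+|\lambda|)$. The integrand in \eqref{eq:product} therefore has cost at most $C(1+|\lambda|)^{-2}M\log M$, and we integrate in $\lambda$.
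\end{proof}

\begin{prop}\label{prop:packing}
Let $M\ge M_0(d)$ and $J^{d-1}\le M^\gamma$. There are at least $\exp(M^d/C)$ real functions of cost at most $1$ over $h_J$ whose mutual $L^2$ distances exceed
\[
C^{-1}(\log M)^{-3/2}\,J^{\frac{d-1}2}M^{-\frac{d+3}2}.
\]
\end{prop}
\begin{proof}
Let $W=\frac JM\{0,\dots,\lfloor M/J\rfloor-1\}^{d-1}$ and $\rho=J^{d-1}$. Consider sign vectors $\tau=(\tau_{w,k,j})$ indexed by $w\in W$, $0\le k<M$ and $j\in I_J$. Their length $D=|W|M\rho$ lies between $2^{1-d}M^d$ and $M^d$. With $\kappa=C\sqrt{\log M}\ge1$, define
\[
A_{w,k}(x')=\frac1{\kappa\sqrt\rho}\sum_j\tau_{w,k,j}\,\e(j\cdot x'),\qquad S_\tau(x)=\sum_{w,k}\varphi\Big(x_d+w\cdot x'-\frac kM\Big)A_{w,k}(x').
\]

{\it Cost.} Call $\tau$ good if $\|A_{w,k}\|_\infty\le1$ for all $w,k$. The amplitudes are $CM^d$-Lipschitz, so it is enough that $|A_{w,k}|\le1/2$ on a grid of $M^C$ points. For random signs, Hoeffding's inequality bounds the probability of failure at one point by $4\exp(-\kappa^2/16)$. Hence at least half of the sign vectors are good, if the constant in $\kappa$ is large. For these, Lemma~\ref{lem:ridge} shows that $\re S_\tau$ has cost at most $R=C(D/\rho)M\log M$.

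A Hamming ball of radius $D/4$ contains at most $2^De^{-D/8}$ vectors. A greedy choice therefore gives at least $e^{D/8}/2$ good vectors, any two of which differ in at least $D/4$ entries.

\smallskip
{\it Separation.} Let $\zeta$ be the difference of two of them. By linearity,
\[
S_\zeta(x)=\sum_{m=M+1}^{2M}\e(mx_d)\sum_{w,j}\alpha_{m,w,j}\,\e\big((mw+j)\cdot x'\big),\qquad\alpha_{m,w,j}=\frac1{M\kappa\sqrt\rho}\sum_k\zeta_{w,k,j}\,\e\Big(-\frac{mk}M\Big).
\]
Different $m$ give orthogonal terms, and $\|\re S_\zeta\|_2^2=\|S_\zeta\|_2^2/2$ because all $m$ are positive. For fixed $m$, the frequencies $mw+j$ are distinct and form a product of $1$-separated subsets of $\R$, since $mJ/M>J$. Apply Theorem~\ref{thm:ingham} in each coordinate of $x'$, and then Parseval's identity on $\mathbb Z/M\mathbb Z$:
\[
C\|\re S_\zeta\|_2^2\ge\sum_{m,w,j}|\alpha_{m,w,j}|^2=\frac{|\zeta|^2}{M\kappa^2\rho}\ge\frac D{M\kappa^2\rho}.
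\]
The functions $R^{-1}\re S_\tau$ have the required properties.
\end{proof}

\section{Entropy Theorems for Deep Neural Networks}\label{sec:main}

Proposition~\ref{prop:key} concerns one hidden layer, whereas in $\bb_{L,r}$ the hidden layer varies. We avoid describing it to the final accuracy. Instead, we describe large samples of the neurons that read it coarsely and small samples finely, and we use the fact that $K$ neurons see at most $K$ of its directions.

\begin{thm}[Entropy of neural RKBS of every rank]\label{thm:main}
Let $d\ge3$ and $L\ge2$. There is $\eps_0=\eps_0(d,L)>0$ such that, for all $1\le r\le\infty$ and $0<\eps\le\eps_0$,
\[
E_r(\eps)\lesssim H(\bb_{L,r},\eps)\lesssim E_r(\eps).
\]
For $d=2$ the lower bound holds as stated, and the upper bound holds for $r<\infty$ with the additional factor $r^{(L-1)/5}$.
\end{thm}

\begin{proof}
{\it Lower bound.} Let $M\ge M_0$. If $r\ge d+2$, take the largest $J$ with $d+2J^{d-1}\le r$ and $J^{d-1}\le M^\gamma$. The functions of Proposition~\ref{prop:packing} then lie in $\bb_{2,r}$. If $r<d+2$, take $J=1$. Since $h_1$ is affine on $Q$, the functions then lie in $C\bb_{1,r}$. In both cases $\min\{r,M^\gamma\}\le CJ^{d-1}$. By \eqref{eq:nested},
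\[
H(\bb_{L,r},\eps_M)\ge M^d/C,\qquad\eps_M=C^{-1}(\log M)^{-3/2}M^{-\frac{d+3}2}\min\{r,M^\gamma\}^{1/2}.
\]
For $\eps\le\eps_0$, take the largest $M\ge M_0$ with $\eps_M\ge\eps$. Then $\log M\le C\log(1/\eps)$. By \eqref{eq:inverse} and \eqref{eq:scale},
\[
E_r(\eps)\le E_r(\eps_{M+1})\le CM^d\log^3M\lesssim H(\bb_{L,r},\eps).
\]

\smallskip
{\it Upper bound.} Let $\varrho=1$ if $d\ge3$, and $\varrho=r^{1/5}$ if $d=2$. We prove by induction on $\ell=1,\dots,L$ that
\begin{equation}\label{eq:induction}
H(\bb^n_{\ell,r},\eps)\lesssim\varrho^{\ell-1}\,n\,E_r(\eps)\qquad\text{for all }n\ge1,\ \eps>0.
\end{equation}
The diameter of the class is at most $C$, so by \eqref{eq:scale} it suffices to treat $\eps\le1/2$. By density, we consider only finite networks.

Let $\om=\lceil E_r(\eps)^{1/d}\rceil\ge2$, and take $\Pi$, $T$ and $b_\om$ from Section~\ref{sec:neurons}, with $\Lambda=4^Ld$. By \eqref{eq:inverse},
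\begin{equation}\label{eq:budget}
\om^{-3}\eps^{-2}\min\{r,\om^\gamma\}\le\om^d\le2^dE_r(\eps).
\end{equation}
Let $I\ge1$ be the least integer with $2^I\ge b_\om^2/\eps^2$. Then $2^I\le CE_r(\eps)$ and $I\le C\log(1/\eps)$.

The set $\Pi\bb^n_{\ell,r}$ lies in a ball of radius $C$ in a space of dimension $n(d+1)\om^d$. Hence
\begin{equation}\label{eq:low}
H(\Pi\bb^n_{\ell,r},\eps)\lesssim nE_r(\eps).
\end{equation}
Each element of $T\bb^n_{\ell,r}$ is a convex combination of functions $\phi\,u$, with $|u|\le1$ and all $\phi$ in a single set $\dd_h$. Here $h$ is the identity if $\ell=1$. Otherwise it is a finite network of depth $\ell-1$ and rank $r$, with at most $r$ outputs. This is the setting of Lemma~\ref{lem:sampling}. With $\cT_K=\bigcup_h\dd_h^K$ as in that lemma, we claim that
\begin{equation}\label{eq:tuples}
H(\cT_K,4\sqrt K\eps)\lesssim\varrho^{\ell-1}E_r(\eps),\qquad1\le K\le2^I.
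\end{equation}
By Lemma~\ref{lem:expansion}, Proposition~\ref{prop:key} and \eqref{eq:budget}, each of the above maps $h$ satisfies
\begin{equation}\label{eq:fixed}
K\,H(\dd_h,\sqrt K\eps)\lesssim\om^{-3}\eps^{-2}\min\{r,\om^\gamma\}\lesssim E_r(\eps).
\end{equation}

\smallskip
{\it Case $\ell=1$.} There is only one $h$, so \eqref{eq:tuples} follows from \eqref{eq:fixed}.

\smallskip
{\it Case $\ell\ge2$.} Consider a tuple $(T\si(\langle v_k,h\rangle+c_k))_{k\le K}$. The matrix $\Sigma=K^{-1}\sum_kv_kv_k^\top$ has trace at most $1$ and rank at most $\nu=\min\{K,r\}$. Project the output of $h$ onto the range of $\Sigma$, pass to an ordered eigenbasis, and pad with zeros. Without changing the tuple, we may thus assume that $h\in\bb^\nu_{\ell-1,r}$ and that $\Sigma$ is diagonal, with $\Sigma_{ii}\le1/i$.

For $1\le2^j\le\nu$, let $h^{(j)}\in\bb^{2^j}_{\ell-1,r}$ collect the coordinates of $h$ with $2^j\le i<2^{j+1}$, padded with zeros if necessary. Partition each $\bb^{2^j}_{\ell-1,r}$ optimally into cells of diameter at most $2^j\eps$. Classify the finite networks $h\in\bb^\nu_{\ell-1,r}$ by the cells of their blocks $h^{(j)}$. By the induction hypothesis and \eqref{eq:scale}, the logarithm of the number of classes is
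\[
\lesssim\varrho^{\ell-2}\sum_{2^j\le\nu}2^jE_r(2^j\eps)\le\varrho^{\ell-2}E_r(\eps)\sum_{2^j\le\nu}2^{j\frac{3-d}{3+d}}\le(I+1)\varrho^{\ell-1}E_r(\eps).
\]
This is the only step that distinguishes $d=2$ from $d\ge3$. Choose a representative in each class, and let $\tilde h$ be that of $h$. Then
\[
\frac1K\sum_k\|\langle v_k,h-\tilde h\rangle\|_2^2=\sum_i\Sigma_{ii}\|h_i-\tilde h_i\|_2^2\le\sum_{2^j\le\nu}2^{-j}(2^j\eps)^2\le2K\eps^2 .
\]
Since $T$ and $\si$ are $1$-Lipschitz on $L^2$, our tuple is within $\sqrt{2K}\eps$ of a tuple in $\dd_{\tilde h}^K$. Now partition each of the $K$ factors $\dd_{\tilde h}$ into cells of diameter at most $\sqrt K\eps$, at the price \eqref{eq:fixed}. Tuples with the same $\tilde h$ and the same cells are within $(2\sqrt2+1)\sqrt K\eps$ of each other. This proves \eqref{eq:tuples}.

\smallskip
{\it Conclusion.} Lemma~\ref{lem:sampling}, applied with $4\eps$, and \eqref{eq:low} give
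\[
H(\bb^n_{\ell,r},41I\eps)\lesssim nE_r(\eps)+nI2^I+(I+1)\varrho^{\ell-1}E_r(\eps)\lesssim\varrho^{\ell-1}nE_r(\eps).
\]
Replacing $\eps$ by $\eps/(C\log(2/\eps))$ and using \eqref{eq:scale}, we obtain \eqref{eq:induction}.
\end{proof}

We turn to regression. Suppose that $y_i=f(x_i)+\xi_i$ for $i=1,\dots,N$, where the $x_i$ are uniform on $Q$, the $\xi_i$ are standard Gaussian, and all are independent. The minimax risk of a class $\ff$ is
\[
\mathfrak M_N(\ff)=\inf_{\hat f}\sup_{f\in\ff}\mathbb E\|\hat f-f\|_2^2 .
\]

\begin{cor}[Minimax rates]\label{cor:minimax}
Let $d\ge3$, $L\ge2$, $1\le r\le\infty$ and $N\ge3$. Up to a factor $C\log^CN$ in either direction, $\mathfrak M_N(\bb_{L,r})$ equals
\[
\min\Big\{r^{\frac d{2d+3}}N^{-\frac{d+3}{2d+3}},\ \ N^{-\frac{2d^2+5d+5}{4d^2+6d+5}}\Big\}.
\]
\end{cor}
\begin{proof}
This quantity is $\eps_N^2$, where $E_r(\eps_N)=N\eps_N^2$, and $N^{-1/2}\le\eps_N\le1$. The upper bound follows from \eqref{eq:induction} and Theorem~\ref{thm:yb}(a) with $\eps=\eps_N$. For the lower bound, apply Theorem~\ref{thm:yb}(b) with $\eps'=\eps_N$ and $\eps=\eps_N/(C\log^CN)$. By Theorem~\ref{thm:main} and the first inequality in \eqref{eq:scale}, its hypothesis holds once $C$ is large enough.
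\end{proof}

For example, when $d=3$ the entropy exponent is $1$ at every fixed rank and $21/19$ at infinite rank. The corresponding rates are $N^{-2/3}$ and $N^{-38/59}$.

\section{Finite and Infinite Rank}\label{sec:sep}

We can now answer the first question of the introduction, within the hypotheses of the representer theorem of \cite{bdrv}. The passage from entropy to non-representability is Kolmogorov's argument for Vitushkin's theorem on superpositions of smooth functions, see \cite{kt}.

Let $\yy_i$ be the output space of the layer $h_{2^{i-1}}$ of Lemma~\ref{lem:hidden}. Define
\[
\xx_*=\bigoplus_{i\ge1}\yy_i,\qquad h_*=\bigoplus_{i\ge1}\frac{h_{2^{i-1}}}{2i^2},\qquad\Theta_*=\bigcup_{i\ge1}\{v\in\yy_i:|v|\le1/i\}\times[-1,1].
\]
Then $h_*$ is a unit layer and $\Theta_*$ is compact in norm. The Hilbert space $\xx_*$ is a reproducing kernel Hilbert space on $\Theta_*$, with the continuous kernel $\langle v,v'\rangle$. Hence the hidden spaces $\R^d$, $\xx_*$ and the parameter spaces $\Theta(\R^d)$, $\Theta_*$ define a neural RKBS of depth two satisfying \cite[Assumption 1]{bdrv}, with $\beta_\ell=1$. Inside it, consider
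\[
\hh_*=\{F_\mu\circ h_*:\ \mu\text{ a finite real measure on }\Theta_*\}\subset\hh_{2,\infty}.
\]
With the quotient total variation norm, $\hh_*$ is a Banach space continuously embedded in $L^2(Q)$. Let $\bb_*$ be its unit ball.

\begin{thm}[Infinite rank is necessary]\label{thm:sep}
Let $d\ge2$. For all small $\eps$, we have $E_\infty(\eps)\lesssim H(\bb_*,\eps)$. Every $f\in\hh_*$ outside a meagre set satisfies
\[
f\notin\bigcup_{L<\infty}\ \bigcup_{r<\infty}\hh_{L,r}.
\]
\end{thm}
\begin{proof}
For $(v,c)\in\Theta(\yy_i)$,
\[
\si(\langle v,h_{2^{i-1}}\rangle+c)=2i^3\,\si\Big(\Big\langle\frac vi,h_*\Big\rangle+\frac c{2i^3}\Big).
\]
Thus the functions of cost at most $1$ over $h_{2^{i-1}}$ lie in $2i^3\bb_*$. Given $M$, let $J=2^{i-1}$ be the largest power of two with $J^{d-1}\le M^\gamma$, so that $i\le C\log M$. The entropy bound follows from Proposition~\ref{prop:packing}, as in the proof of Theorem~\ref{thm:main}.

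Fix integers $L\ge2$ and $r,R\ge1$, and let $\ff$ be the $L^2$ closure of $R\bb_{L,r}$. The set $\ff\cap\hh_*$ is closed in $\hh_*$. If it had an interior point, then $f_0+t\bb_*\subset\ff$ for some $f_0$ and some $t>0$. This would give $H(\bb_*,\eps)\le H(\bb_{L,r},t\eps/R)$ for all $\eps$. As $\eps\to0$, the left side has exponent at least $2d/(d+3-\gamma)$, while by Theorem~\ref{thm:main} the right side has exponent $2d/(d+3)$. Since $\gamma>0$, this is impossible. So $\ff\cap\hh_*$ is nowhere dense. There are countably many triples $(L,r,R)$, and $L=1$ is covered by \eqref{eq:nested}. By Baire's theorem, the remaining functions are dense in $\hh_*$.
\end{proof}

\begin{rmk}[Rank against norm]
The separation is quantitative. Let $d\ge3$ and $1\le R\le1/\eps$, and suppose that every element of $\bb_*$ is within $\eps$ of $R\bb_{L,r}$. Then $H(\bb_*,3\eps)\le H(\bb_{L,r},\eps/R)$. For small $\eps$, this forces
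\[
\eps^{-\frac{2\gamma}{d+3-\gamma}}\lesssim rR^2 .
\]
\end{rmk}

\begin{rmk}
The condition $d\ge2$ is needed. On an interval, even the deep path-norm spaces coincide with the shallow one \cite{nn}. Accordingly, $\gamma=0$ when $d=1$.
\end{rmk}

\section{Conclusions and future work}

Allowing infinite-dimensional hidden spaces changes the compositional model. It adds functions that no finite-rank network represents, and it changes the entropy exponent and the learning rate. For $d\ge3$, Remark~\ref{rmk:rkbs} and Theorems~\ref{thm:main} and~\ref{thm:sep} show that $2d/(d+3-\gamma)$ is exactly the largest entropy exponent of a ReLU neural RKBS of the kind considered in \cite{bdrv}, over all depths and all admissible hidden kernels.

Some questions remain. For $d=2$ we have shown that the infinite-rank exponent is at least $20/23$, but we have not proved equality. We have not optimized the logarithmic factors or the dependence of the constants on the depth. Our arguments do not decide whether the spaces $\hh_{L,r}$ keep growing as sets with each finite $r$. Finally, the deep integral RKBS of \cite{bdrv} admit Banach hidden spaces, and it would be interesting to know how their geometry affects $\gamma$.

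\appendix

\section{Sampling from a union of convex hulls, and classical inequalities}\label{app}

The entropy of a single convex hull is classically bounded by applying Maurey's sampling argument \cite{pisier} at several scales \cite{bp,ckp,sx}. We need a version for a union of convex hulls, in which the dictionary is not known in advance. Nested samples provide one.

\begin{lem}\label{lem:sampling}
Let $(\dd_h)_h$ be any family of subsets of the centered ball of radius $b$ in $L^2(Q)$. Let $\ff\subset L^2(Q;\R^n)$ be the union over $h$ of the convex hulls of $\{\phi\,u:\phi\in\dd_h,\ |u|\le1\}$. Equip $\cT_K=\bigcup_h\dd_h^K$ with the distance $(K^{-1}\sum_k\|\phi_k-\phi'_k\|_2^2)^{1/2}$. If $I\ge1$ is an integer with $2^I\ge b^2/\eps^2$, then
\[
H(\ff,10I\eps)\le CnI2^I+\sum_{j=0}^IH(\cT_{2^j},2^{j/2}\eps).
\]
\end{lem}
\begin{proof}
Let $f\in\ff$. The mean of $2^I$ independent terms drawn from its convex combination has mean square error at most $b^22^{-I}\le\eps^2$. Fix a draw $(\phi_k,u_k)_{k\in S_I}$, $S_I=\{1,\dots,2^I\}$, with error at most $\eps$. Round each $u_k$ to a $2^{-I/2}$-net of the unit ball, at the price of a further error $\eps$.

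We construct sets $S_I\supset\dots\supset S_0$ with $|S_j|=2^j$. For a tuple $\psi$ of functions, write $\operatorname{Av}_j\psi=2^{-j}\sum_{k\in S_j}\psi_ku_k$. Fix once and for all an optimal partition of each $\cT_{2^j}$ at diameter $2^{j/2}\eps$, with a representative in each cell. Given $S_j$, let $\phi^j=(\phi^j_k)_{k\in S_j}$ be the representative of $(\phi_k)_{k\in S_j}$. The errors $z_k=(\phi_k-\phi_k^j)u_k$ satisfy $\sum_{k\in S_j}\|z_k\|_2^2\le4^j\eps^2$.

If $j\ge1$, split $S_j$ into pairs, and form $S_{j-1}$ by picking one element of each pair independently at random. Then
\[
(\operatorname{Av}_j-\operatorname{Av}_{j-1})(\phi-\phi^j)=2^{-j}\sum_{\text{pairs }\{k,k'\}}\pm(z_k-z_{k'})
\]
has mean square norm at most $2\eps^2$. Fix a choice for which its norm is at most $\sqrt2\eps$. At the last level, $\|\operatorname{Av}_0(\phi-\phi^0)\|_2\le\eps$. By telescoping, $f$ is within $(3+\sqrt2I)\eps\le5I\eps$ of
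\[
\operatorname{Av}_0\phi^0+\sum_{j=1}^I(\operatorname{Av}_j-\operatorname{Av}_{j-1})\phi^j .
\]
This function is determined by the rounded vectors $u_k$, the sets $S_j$ and the representatives $\phi^j$. The vectors and the sets take at most $\exp(CnI2^I)$ values, and the representatives account for the sum in the statement.
\end{proof}

We close with the three results quoted in the text. The first is the dual Sudakov inequality, combined with the usual bound on the maximum of finitely many Gaussian variables.

\begin{thm}[\cite{pt}]\label{thm:sudakov}
Let $\xi_1,\dots,\xi_M$ be vectors of norm at most $b$ in a Euclidean space, and let $\delta>0$. The unit ball can be partitioned into at most $\exp(Cb^2\delta^{-2}\log(2M))$ cells, on each of which every functional $\langle\cdot,\xi_i\rangle$ varies by at most $\delta$. The constant is absolute.
\end{thm}

\begin{thm}[\cite{ingham}]\label{thm:ingham}
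If finitely many real numbers $\lambda_k$ have mutual distances at least $1$, then, with an absolute constant and for all complex $\alpha_k$,
\[
\sum_k|\alpha_k|^2\le C\int_{-1}^1\Big|\sum_k\alpha_ke^{2\pi i\lambda_kt}\Big|^2\D t .
\]
\end{thm}

\begin{thm}[\cite{yb}]\label{thm:yb}
In the regression model of Section~\ref{sec:main}, let $\ff$ be a class of functions bounded by $B$. With constants depending only on $B$:
\begin{enumerate}
\item[(a)] $\mathfrak M_N(\ff)\le C\big(\eps^2+(1+H(\ff,\eps))/N\big)$ for every $\eps>0$;
\item[(b)] $\mathfrak M_N(\ff)\ge\eps^2/C$ whenever $H(\ff,\eps)\ge C\big(1+H(\ff,\eps')+N\eps'^2\big)$ for some $\eps'>0$.
\end{enumerate}
\end{thm}

\end{document}
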